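\documentclass[runningheads]{llncs}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[ruled,noend]{algorithm2e}
\usepackage{hyperref}

\newcommand{\F}{\mathbb{F}_2}
\newcommand{\A}{\mathcal{A}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\ew}{\varepsilon}
\newcommand{\Pre}{\mathrm{Pre}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\stc}{\mathrm{sc}}
\newcommand{\make}{\texttt{make}}
\newcommand{\self}{\textsc{self}}

\begin{document}

\title{Weakly acyclic diagrams without the promise:
A rank-sensitive algorithm for the Pre operation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Weakly acyclic diagrams without the promise}
\institute{}
\maketitle

\begin{abstract}
Weakly acyclic diagrams (WADs), due to Blondin et al., extend ordered
binary decision diagrams (OBDDs) to certain infinite languages. The
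pre-image of a WAD under a transducer is known to be computable in
exponential time if it is promised to be weakly acyclic, and in polynomial
time under a determinism condition called pre-compatibility. We give an
algorithm that needs neither assumption and works for every regular
language. Let $r$ be the largest Hankel rank of a subproblem of the usual
OBDD recursion. The algorithm decides whether the pre-image is weakly
acyclic in time polynomial in the input size and $r$. It then builds the
minimal automaton at a cost per state that is polynomial in $r$ and the
alphabet size. The rank $r$ may be exponential. However, for every fixed
length-preserving regular relation, the algorithm runs in polynomial time
on WADs if and only if the pre-images of WADs have polynomial size. It is
thus polynomial for every such relation for which any algorithm is. The
same holds with arbitrary deterministic automata in place of WADs.
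\end{abstract}

\section{Introduction}

Symbolic model checking rests on the operation $\Pre$, which maps a set of
configurations to the set of its immediate predecessors. When sets and
relations are stored as ordered binary decision diagrams
(OBDDs)~\cite{Bry86}, this operation is a short recursion, known as the
relational product~\cite{BCLMD94}: branch on the first variable, solve the
subproblems, and take unions of the answers. Every answer is kept in reduced
form. So the cost depends on the complexity of the \emph{languages} that
occur, and not on the size of some automaton that happens to accept them.

Blondin, Cadilhac, Cui, Czerner, Esparza and Schulz~\cite{BCCCES} carried
much of the OBDD machinery over to infinite-state systems. Their
\emph{weakly acyclic diagrams (WADs)} are minimal deterministic finite
automata (DFAs) whose only simple cycles are self-loops. They give two
algorithms for $\Pre$. The general one~\cite[Alg.~4]{BCCCES} is a subset
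construction that contracts cycles. It is correct under the promise that the
result is weakly acyclic, and it does not check this promise; seven of their
benchmarks remain undecided for that reason. It also visits every reachable
subset, however small the result. The second one~\cite[Alg.~5]{BCCCES} runs
in polynomial time, but requires \emph{pre-compatibility}, which makes the
product of the transducer and the diagram essentially deterministic. Their
paper closes by asking whether good algorithms survive for languages such as
$(a+b)^*b$, which are not weakly acyclic.

The OBDD recursion does not apply to automata with cycles, because its
subproblems then depend on each other. We show that a guarantee of the same
kind can be obtained nonetheless. The input is any letter-to-letter
transducer and any DFA. Let $r$ be the largest rank, over the two-element
field, of the Hankel matrix of a subproblem. This is at most the size of the
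largest minimal DFA of a subproblem, and can be exponentially smaller. We
prove the following.

\begin{itemize}
\item \emph{No promise is needed} (Theorem~\ref{thm:main}). In time
  polynomial in the input size and $r$, we decide whether the pre-image is
  weakly acyclic. In either case, we then build its minimal DFA in time
  $O(|\Sigma| r^2)$ per state, without creating any redundant state.

\item \emph{For a fixed relation, the algorithm is optimal up to a
  polynomial} (Theorem~\ref{thm:opt}). Fix a length-preserving regular
  relation, given by a deterministic transducer. Let $s(n)$ be the largest
  size of the pre-image of a WAD with at most $n$ nodes. Every algorithm
  needs $s(n)$ steps to write its output. Ours needs
  $O(n^2 s(n+c)^7)$ steps, where $c$ is a constant. So pre-compatibility is
  replaced by the weakest condition on a relation that allows for
  polynomial time. The same holds for arbitrary regular languages.

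\item \emph{The gain can be exponential} (Proposition~\ref{prop:sep}). For
  a two-state weakly acyclic transducer, $r$ is quadratic on all WADs, while
  the general algorithm of~\cite{BCCCES} needs superpolynomial time on
  inputs that satisfy its promise and have small pre-images.
\end{itemize}

For the $\Pre$ operation, this answers the closing question
of~\cite{BCCCES}. Some parameter like $r$ is necessary: time polynomial in
the input and output sizes alone would give $\mathrm{P}=\mathrm{NP}$
(Proposition~\ref{prop:lower}). Our polynomial has a high degree, and on
pre-compatible inputs the dedicated algorithm of~\cite{BCCCES} has the better
bound.

The idea is to learn the answers to all subproblems simultaneously. Testing
a single conjectured answer is as hard as testing universality of a
nondeterministic automaton (NFA). But the answers form the unique solution
of a system of local equations, and each equation is easy to test. If one
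fails, it yields a short counterexample to one of the conjectures.

\paragraph{Related work.}

Our learner is the known one for multiplicity automata~\cite{BV96,BBBKV00},
which descends from Angluin's algorithm~\cite{Ang87}. The idea of answering
equivalence queries through an equation with a unique solution is also
known. Vardhan et al.\ use it to learn fixpoints in
verification~\cite{VSVA05}. Closest to us, Khodier, Schaeffer and
Shallit~\cite{KSS25} use it to build the automata of certain
``self-verifying'' predicates of B\"uchi arithmetic without intermediate
blow-up. They treat specific predicates, and note that they have no general
theory of when the method applies. What we add is the simultaneous learning
of all states of an arbitrary automaton, the resulting bound in terms of
rank, the test for weak acyclicity, and the optimality theorem.

Nicol and Frohme~\cite{NF26} interleave the subset construction with
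minimization and evaluate the savings experimentally. Baburin and
Cotterell~\cite{BC26} ask for parameters that guarantee efficient
determinization, and propose measures that bound the subset automaton from
above. Our parameter can be exponentially smaller than both the subset
automaton and the reverse subset automaton of Brzozowski's
algorithm~\cite{Brz62}.

Stearns and Hunt~\cite{SH85} decide equivalence of NFAs of bounded ambiguity
in polynomial time. Kiefer and Widdershoven~\cite{KW21} study weighted
automata with Boolean values, and handle bounded ambiguity by
inclusion--exclusion; Proposition~\ref{prop:valued} uses the same argument.
Vuillemin and Gama~\cite{VG09} propose minimal automata modulo~$2$ as a
normal form for regular languages. Finally, Cadilhac, Carton and
Paperman~\cite{CCP20} decide whether a functional transducer preserves weak
acyclicity ($\mathcal{R}$-triviality) for \emph{all} languages. We decide it
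for a given language and an arbitrary letter-to-letter transducer.

\paragraph{Structure of the paper.}

Section~\ref{sec:rank} recalls weak acyclicity and rank.
Section~\ref{sec:eq} solves systems of language equations, and
Section~\ref{sec:pre} derives the algorithm for $\Pre$.
Section~\ref{sec:poly} studies when it is polynomial, and
Section~\ref{sec:conc} lists open problems. The appendix contains two
routine proofs.

\section{Weakly acyclic languages and rank}\label{sec:rank}

Fix a finite alphabet $\Sigma$. All DFAs are complete, and running times
refer to a unit-cost random access machine. The \emph{residual} of a language
$L$ by a word $u$ is $L^u=\{v : uv\in L\}$. We write $\stc(L)$ for the number
of residuals of $L$, which is the number of states of its minimal DFA.

A DFA is \emph{weakly acyclic} if all its simple cycles are self-loops, and a
language is weakly acyclic if such a DFA accepts it. We use three facts
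from~\cite[Sects.~2 and~3]{BCCCES}.
\begin{enumerate}
\item[(F1)] The minimal DFA of a weakly acyclic language is weakly acyclic.
\item[(F2)] Weakly acyclic languages are closed under Boolean operations.
\item[(F3)] WADs are stored in a table with at most one node per language.
  The procedure $\make$ takes an acceptance flag and, for each letter, either
  an existing node or the symbol \self{} for a self-loop. It returns the node
  for the language so described, creating it only if it is missing, in
  amortized time $O(|\Sigma|)$.
\end{enumerate}

We identify a language $L$ with its characteristic function
$L\colon\Sigma^*\to\F$. Languages then form a vector space, in which the sum
is the symmetric difference. The pointwise product is the intersection, and
each map $L\mapsto L^u$ is linear. Let $V(L)$ be the span of the residuals of
$L$. The \emph{rank} $\rk(L)$ is the dimension of $V(L)$. Equivalently, it is
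the rank of the \emph{Hankel matrix} $(L(xy))_{x,y\in\Sigma^*}$, whose rows
are the residuals. We have $\rk(L^u)\le\rk(L)\le\stc(L)$.

A \emph{linear automaton} of dimension $d\ge0$ is a triple
$H=(\alpha,(M_a)_{a\in\Sigma},\beta)$, where $\alpha$ is a row vector, $\beta$
is a column vector, and each $M_a$ is a $d\times d$ matrix, all over $\F$. Let
$M_{a_1\cdots a_\ell}=M_{a_1}\cdots M_{a_\ell}$. Each row vector $\gamma$
defines a language $[\gamma]$ by $[\gamma](w)=\gamma M_w\beta$, and
$[\gamma M_a]=[\gamma]^a$. The automaton accepts $[\alpha]$, which we also
denote by $H$. The following is standard~\cite{BR11,Tze92}; a proof is in the
appendix.

\begin{lemma}\label{lem:lin}
\begin{enumerate}
\item[(a)] From linear automata $H,H'$ of dimensions $d,d'$, one can build
  linear automata for $H+H'$, $H\cdot H'$ and $H^a$, of dimensions $d+d'$,
  $dd'$ and $d$, in time linear in their size (for $H^a$, in time
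  $O(|\Sigma|d^2)$).
\item[(b)] Given a linear automaton of dimension $d\ge1$, one can in time
  $O(|\Sigma|d^3)$ either find an accepted word of length less than $d$, or
  conclude that no word is accepted.
\item[(c)] The least dimension of a linear automaton for a regular language
  $L$ is $\rk(L)$. For an automaton of this dimension, called \emph{minimal},
  the map $\gamma\mapsto[\gamma]$ is a linear bijection onto $V(L)$.
\end{enumerate}
\end{lemma}

\section{An algorithm for language equations}\label{sec:eq}

The following systems are a normal form of the language equations of
Brzozowski and Leiss~\cite{BL80}.

\begin{definition}
A \emph{system} has variables $X_1,\dots,X_\nu$ ranging over languages. For
each $i$, it has one equation, of one of two kinds:
\begin{itemize}
\item a \emph{branching} equation, which requires $X_i(\ew)=c_i$ and
  $X_i^a=X_{\sigma(i,a)}$ for all $a\in\Sigma$, where $c_i\in\F$ and the
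  indices $\sigma(i,a)$ are arbitrary;
\item a \emph{Boolean} equation $X_i=X_j\circ X_k$, where $j,k<i$ and $\circ$
  is a binary Boolean operation.
\end{itemize}
Its \emph{size} $N$ is the number of occurrences of variables, so that a
branching equation has size $\Theta(|\Sigma|)$.
\end{definition}

\begin{lemma}\label{lem:unique}
A system has exactly one solution $(L_1,\dots,L_\nu)$, and each $L_i$ is
regular. For any word $w$, all values $L_i(w)$ can be computed in time
$O(N(|w|+1))$.
\end{lemma}

\begin{proof}
A branching equation gives the value of $X_i$ on $\ew$, and gives its value on
$aw$ from a value on $w$. A Boolean equation gives the value of $X_i$ on $w$
from values of earlier variables on $w$. So the equations are precisely a
definition of $L_i(w)$ by induction on $(|w|,i)$. The vector
$(L_i(aw))_i$ is obtained from $a$ and $(L_i(w))_i$ in time $O(N)$. In
particular, a finite automaton reading from right to left computes these
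vectors. \qed
\end{proof}

The \emph{rank} of the system is $r=\max(1,\rk(L_1),\dots,\rk(L_\nu))$.

\subsection{Improving one hypothesis}

We recall the learner of~\cite{BV96,BBBKV00} in the form we need. A
\emph{frame} for a language $L$ consists of words $x_1,\dots,x_d$ and
$y_1,\dots,y_d$ such that the matrix $B=(L(x_iy_j))_{i,j}$ is invertible. We
allow $d=0$. Since $B$ is part of the Hankel matrix, $d\le\rk(L)$. For a word
$x$, let
\[
  \kappa(x)=\bigl(L(xy_1),\dots,L(xy_d)\bigr)\,B^{-1}.
\]
The \emph{hypothesis} of the frame is the linear automaton of dimension $d$
in which $\alpha=\kappa(\ew)$, the $i$th row of $M_a$ is $\kappa(x_ia)$, and
$\beta_i=L(x_i)$.

\begin{lemma}\label{lem:extend}
Let $H$ be the hypothesis of a frame for $L$, and let $H(w)\ne L(w)$. There
are a word $x\in\{\ew\}\cup\{x_ia : i\le d,\ a\in\Sigma\}$ and a suffix $y$ of
$w$ such that adding $x_{d+1}=x$ and $y_{d+1}=y$ yields a frame. They can be
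found with $O((d+1)(|w|+1))$ evaluations of $L$, on words of length at most
$|w|+\max_i|x_i|$, and further time $O((d+1)^2(|w|+1))$.
\end{lemma}

\begin{proof}
Let $\Delta(x,y)=L(xy)+\sum_j\kappa(x)_j\,L(x_jy)$. This is the Schur
complement of $B$ in the enlarged matrix. So the enlarged matrix is invertible
iff $\Delta(x,y)=1$.

Write $w=a_1\cdots a_\ell$. For $0\le t\le\ell$, let
\[
  w_t=a_{t+1}\cdots a_\ell,\qquad
  \gamma_t=\alpha M_{a_1\cdots a_t},\qquad
  g_t=\sum_i(\gamma_t)_i\,L(x_iw_t).
\]
Then $g_\ell=H(w)$ and $L(w)+g_0=\Delta(\ew,w)$. For $t\ge1$, we have
$\gamma_t=\sum_i(\gamma_{t-1})_i\,\kappa(x_ia_t)$ and $w_{t-1}=a_tw_t$. Hence
\[
  g_{t-1}+g_t=\sum_i(\gamma_{t-1})_i\,\Delta(x_ia_t,w_t).
\]
The terms $L(w)+g_0$, $g_0+g_1$, \dots, $g_{\ell-1}+g_\ell$ sum to
$L(w)+H(w)=1$. Therefore $\Delta(\ew,w)=1$, or $\Delta(x_ia_t,w_t)=1$ for some
$i$ and $t$. All these values can be computed from $H$, from $L(w)$, and from
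the values $L(x_iw_t)$. \qed
\end{proof}

\subsection{Improving all hypotheses together}

Algorithm~\ref{alg:solve} keeps a frame for each $L_i$. It never compares a
hypothesis with its target. It only tests whether the hypotheses satisfy the
equations.

\begin{algorithm}[t]
\DontPrintSemicolon
\KwIn{a system with solution $(L_1,\dots,L_\nu)$}
\KwResult{a minimal linear automaton $H_i$ for each $L_i$}
\For{$i=1,\dots,\nu$}{
  give $L_i$ the empty frame, and let $H_i$ be its hypothesis\;
}
\While{$(H_1,\dots,H_\nu)$ violates some equation}{
  obtain from the violation $i$ and $w$ with $H_i(w)\ne L_i(w)$\;
  enlarge the frame of $L_i$ by Lemma~\ref{lem:extend}, and recompute $H_i$\;
}
\Return{$(H_1,\dots,H_\nu)$}
\caption{Solving a system of language equations.}\label{alg:solve}
\end{algorithm}

\begin{lemma}\label{lem:test}
Let $H_1,\dots,H_\nu$ be linear automata of dimension at most $r$. In time
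$O(|\Sigma|Nr^6)$, one can either conclude that $H_i=L_i$ for all $i$, or find
$i$ and $w$ with $H_i(w)\ne L_i(w)$ and $|w|\le5r^2$.
\end{lemma}

\begin{proof}
Consider a Boolean equation $X_i=X_j\circ X_k$. Over $\F$, we can write
$x\circ y=e_0+e_1x+e_2y+e_3xy$ with constants $e_0,\dots,e_3$. The language
$\Sigma^*$ has a linear automaton of dimension $1$. By
Lemma~\ref{lem:lin}(a), the language $H_i+(H_j\circ H_k)$ thus has one of
dimension at most $r^2+3r+1\le5r^2$. We test it for emptiness in time
$O(|\Sigma|r^6)$. If it is nonempty, we get a word $w$ with $|w|<5r^2$ on which
the equation fails. Since the solution satisfies the equation, one of $H_i$,
$H_j$ and $H_k$ is wrong on $w$.

Consider a branching equation for $X_i$. If $H_i(\ew)\ne c_i$, then $H_i$ is
wrong on $\ew$. Otherwise, for each letter $a$, we test
$H_i^a+H_{\sigma(i,a)}$ for emptiness in time $O(|\Sigma|r^3)$. If it is
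nonempty, we get a word $w$ with $|w|<2r$ such that $H_i$ is wrong on $aw$ or
$H_{\sigma(i,a)}$ is wrong on $w$.

There are $O(N)$ tests in total. If one fails, we evaluate the solution by
Lemma~\ref{lem:unique} to see which hypothesis is wrong. If none fails, then
$(H_1,\dots,H_\nu)$ is a solution, and hence the unique one. \qed
\end{proof}

\begin{theorem}\label{thm:solve}
Given a system of size $N$ and rank $r$, Algorithm~\ref{alg:solve} computes a
minimal linear automaton for each language of the solution in time
$O(|\Sigma|N^2r^7)$. It does not need to know $r$.
\end{theorem}

\begin{proof}
Each iteration enlarges one frame, and a frame for $L_i$ has size at most
$\rk(L_i)$. So there are at most $Nr$ iterations, and every hypothesis has
dimension at most $r$. Upon termination $H_i=L_i$ for all $i$, by
Lemma~\ref{lem:test}. As $H_i$ has dimension at most $\rk(L_i)$, it is minimal.

It remains to bound the cost of an iteration. The test takes time
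$O(|\Sigma|Nr^6)$. In each frame, $x_1=\ew$, and each further $x_j$ is at most
one letter longer than an earlier one. So $|x_j|<r$. Each $y_j$ is a suffix of
a counterexample, so $|y_j|\le5r^2$. Enlarging a frame takes $O(r^3)$
evaluations, and recomputing its hypothesis takes $O(|\Sigma|r^2)$. All are on
words of length $O(r^2)$, and so each costs $O(Nr^2)$ by
Lemma~\ref{lem:unique}. The remaining linear algebra costs
$O(r^4+|\Sigma|r^3)$. Altogether, an iteration takes time $O(|\Sigma|Nr^6)$.
\qed
\end{proof}

\section{The Pre operation}\label{sec:pre}

\subsection{Deciding weak acyclicity}

A language of rank $d$ may have exponentially many residuals, so we cannot
afford to search its minimal DFA for a cycle. Instead, we look for a basis of
$V(L)$ that is itself arranged like a weakly acyclic diagram.

Let $L$ be regular. Call a subspace $U\subseteq V(L)$ \emph{good} if all its
elements are weakly acyclic, and $f^a\in U$ for all $f\in U$ and $a\in\Sigma$.
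The zero subspace is good. A language $f\in V(L)\setminus U$ \emph{sits on}
$U$ if, for each letter $a$, either $f^a=f$ or $f^a\in U$.

\begin{lemma}\label{lem:good}
Let $U\ne V(L)$ be a good subspace.
\begin{enumerate}
\item[(a)] If $f$ sits on $U$, then the span of $U$ and $f$ is good.
\item[(b)] If $L$ is weakly acyclic, then some $f$ sits on $U$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By linearity, the span is closed under residuals. For each $a$ with
$f^a\in U$, take a weakly acyclic DFA for $f^a$. Form the disjoint union of
these DFAs and add a new initial state, which accepts iff $\ew\in f$. On letter
$a$, this state loops if $f^a=f$, and moves to the initial state for $f^a$
otherwise. The resulting DFA is weakly acyclic and accepts $f$. By~(F2), $f+g$
is weakly acyclic for every $g\in U$.

(b) The residuals of $L$ span $V(L)$, so some of them lie outside $U$.
By~(F1), reachability is a partial order on the finitely many residuals. Choose
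a residual $f\notin U$ from which no other residual outside $U$ is reachable.
Then $f$ sits on $U$. \qed
\end{proof}

\begin{proposition}\label{prop:wa}
Given a minimal linear automaton of dimension $d\ge1$ for $L$, one can decide
whether $L$ is weakly acyclic in time $O(|\Sigma|d^5)$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:lin}(c), we may identify $V(L)$ with $\F^d$, where
$f\mapsto f^a$ becomes multiplication by $M_a$. Start with $U=\{0\}$. As long
as some $f$ sits on $U$, replace $U$ by the span of $U$ and $f$. This stops
after at most $d$ steps. By Lemma~\ref{lem:good}, it stops with $U=V(L)$ iff
$L$ is weakly acyclic.

It remains to find $f$ without trying all sets of self-loop letters. Let
$\Sigma_j$ consist of the first $j$ letters. For $\Lambda\subseteq\Sigma_j$,
consider the subspace
\[
  W_j(\Lambda)=\{f\in V(L) : f^a=f \text{ for all } a\in\Lambda,\
  f^a\in U \text{ for all } a\in\Sigma_j\setminus\Lambda\}.
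\]
Call it \emph{live} if it is not contained in $U$. The languages sitting on $U$
are exactly the elements outside $U$ of the spaces $W_{|\Sigma|}(\Lambda)$.
Moreover, $W_j(\Lambda)$ is cut out of $W_{j-1}(\Lambda\cap\Sigma_{j-1})$ by
one linear system. So each live space of level $j$ comes from a live space of
level $j-1$, and each space of level $j-1$ gives two candidates.

We claim that at most $d$ sets $\Lambda$ give a live space at level $j$. For
each of them, choose $f_\Lambda\in W_j(\Lambda)\setminus U$. Since $U$ is closed
under residuals, the maps $f\mapsto f^a$ act on the quotient $V(L)/U$. There,
$f_\Lambda$ is a nonzero eigenvector for each $a\in\Sigma_j$, with eigenvalue $1$
if $a\in\Lambda$ and $0$ otherwise. Compose, in any order, the maps
$f\mapsto f^a$ for $a\in\Lambda$ and $f\mapsto f+f^a$ for
$a\in\Sigma_j\setminus\Lambda$. On the quotient, the composition fixes
$f_\Lambda$ and sends every other $f_{\Lambda'}$ to $0$. Hence the $f_\Lambda$
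are linearly independent, which proves the claim.

So all live spaces are found, level by level, with $O(|\Sigma|d)$ Gaussian
eliminations of cost $O(d^3)$. We do this at most $d$ times. \qed
\end{proof}

\subsection{Fixed-length relations: an approach without promise}

Let $\N$ be an NFA with one initial state, all of whose states are reachable.
We write $L(s)$ for the language accepted from state $s$. For each state $s$ and
letter $a$, fix a list $s_1,\dots,s_h$ of the $a$-successors of $s$, possibly
with repetitions. The \emph{intermediate languages} of $\N$ are the languages
$L(s)$ and the partial unions
\[
  L(s_1)\cup\dots\cup L(s_j)\qquad(0\le j\le h).
\]
Each of them is accepted from a set of states that are all reached by one
common word.

These languages are the solution of the following system. A variable $Z$, with
$Z(\ew)=0$ and $Z^a=Z$ for all $a$, stands for $\emptyset$. For each state $s$,
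there is a variable $X_s$, and $X_s(\ew)=1$ iff $s$ is accepting. For each state
$s$ and letter $a$, we let $Y_{s,a,0}$ be another name for $Z$, and require
\[
  Y_{s,a,j}=Y_{s,a,j-1}\cup X_{s_j}\quad(1\le j\le h),
  \qquad X_s^a=Y_{s,a,h}.
\]
We order the variables so that $Z$ and the $X_s$ come first, followed by the
$Y_{s,a,j}$ by increasing $j$.

A \emph{transducer} is an NFA $\T=(P,\Sigma\times\Sigma,\delta,p_0,F)$. It
accepts a \emph{fixed-length} relation $R$, that is, one that only relates words
of equal length. It is \emph{deterministic} if $|\delta(p,(a,b))|\le1$ for all
$p,a,b$. Every fixed-length regular relation has a deterministic transducer. Let
$\|\T\|$ be $|\Sigma||P|$ plus the number of transitions, and let
\[
  \Pre_R(L)=\{u : (u,v)\in R\text{ for some }v\in L\}.
\]

Let $\A$ be a DFA with initial state $q_0$, for instance the part of a WAD
reachable from a node. The \emph{product} of $\T$ and $\A$ is the NFA on the
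pairs $(p,q)$ reachable from $(p_0,q_0)$ with the following transitions. On
letter $a$, it moves from $(p,q)$ to $(p',q\cdot b)$ whenever
$p'\in\delta(p,(a,b))$. We list these successors by increasing $b$, breaking ties
in a fixed way. A pair is accepting if both components are. Then
$L(p,q)=\Pre_{L(p)}(L(q))$.

Let $r(\T,\A)$ be the largest rank of an intermediate language of the product,
or $1$ if all are empty. In the OBDD case, the intermediate languages are just
the results of the recursive calls and of the unions in the relational product.

\begin{theorem}\label{thm:main}
Let $\T$ be any transducer, and let $\A$ be any DFA with $n$ states. Let
$K=\Pre_{L(\T)}(L(\A))$, $r=r(\T,\A)$ and $m=\stc(K)$. There is a deterministic
algorithm that, given $\T$ and $\A$:
\begin{enumerate}
\item[(a)] computes a minimal linear automaton for $K$, and decides whether $K$
  is weakly acyclic, in time $O(|\Sigma|\,n^2\|\T\|^2r^7)$;
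\item[(b)] then computes the minimal DFA for $K$ in time $O(|\Sigma|r^2m)$,
  creating no states other than its $m$ states;
\item[(c)] if $K$ is weakly acyclic, obtains the node for $K$ in the table with
  $m$ calls to $\make$, creating only nodes for residuals of $K$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The system of the product has size $O(n\|\T\|)$ and rank $r$, and
$K=L(p_0,q_0)$. Apply Theorem~\ref{thm:solve} and then
Proposition~\ref{prop:wa}. If the dimension is $0$, then $K=\emptyset$, which is
weakly acyclic.

(b) Let $(\alpha,(M_a),\beta)$ be the minimal linear automaton for $K$. We have
$[\alpha M_u]=K^u$. So, by Lemma~\ref{lem:lin}(c), $\alpha M_u=\alpha M_v$ iff
$K^u=K^v$. Thus, the vectors reachable from $\alpha$ are the states of the
minimal DFA, where $\gamma$ moves to $\gamma M_a$ and accepts iff
$\gamma\beta=1$ (see also~\cite{VG09}). We explore them breadth-first and store
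them in a binary trie. Each transition costs $O(r^2)$.

(c) By~(F1), this DFA becomes acyclic once its self-loops are removed. Call
$\make$ on each state in reverse topological order, with \self{} for the
self-loops. By~(F3), each call returns the node for the corresponding residual.
\qed
\end{proof}

Successors are computed in the same way, by swapping the two components of the
transducer. Since $\A$ is arbitrary, backward reachability can continue after a
set that is not weakly acyclic has appeared.

We always have $r\le2^{n|P|}$, so the worst case remains singly exponential.
More precisely, an entry $(x,y)$ of the Hankel matrix of an intermediate language
depends on $y$ only through the set of states that accept $y$. Hence $r$ is at
most the size of the reverse subset automaton of the product. We claim no such
comparison with the forward subset automaton. Running the forward construction in
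alternation with our algorithm gives the better of the two bounds.

The method is not specific to products.

\begin{corollary}\label{cor:nfa}
Fix $h$. Consider NFAs with one initial state and at most $h$ successors per
state and letter, in which every state accepts a language of rank at most $r_0$.
Universality, inclusion, equivalence and weak acyclicity of their languages are
decidable in time polynomial in the input size and $r_0$.
\end{corollary}

\begin{proof}
A union of at most $h$ languages is the sum of the products of all nonempty
subfamilies. By Lemma~\ref{lem:lin}, the intermediate languages therefore have
rank at most $(r_0+1)^h$. Theorem~\ref{thm:solve} yields minimal linear automata.
Now use Proposition~\ref{prop:wa}, or test $L+L\cdot L'$ for emptiness to decide
whether $L\subseteq L'$. \qed
\end{proof}

\section{When the algorithm is polynomial}\label{sec:poly}

\subsection{Beyond pre-compatibility}

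A relation $R$, seen as a language over $\Sigma\times\Sigma$, and a language $L$
are \emph{pre-compatible}~\cite[Sect.~4.3]{BCCCES} if the following holds for
each letter $a$. At most one letter $b$ satisfies $R^{(a,b)}\ne\emptyset$ and
$L^b\ne\emptyset$, and for such a letter, $R^{(a,b)}$ and $L^b$ are again
pre-compatible. This implies the case $k=1$ of the next hypothesis (see the
appendix).

\begin{proposition}\label{prop:valued}
Let $\T$ be deterministic, let $\A$ have $n$ states, and let $k\ge1$. Suppose that
for each word $u$, at most $k$ words $v\in L(\A)$ satisfy $(u,v)\in L(\T)$. Then
$r(\T,\A)\le(n|P|)^k$.
\end{proposition}

\begin{proof}
Let $I$ be an intermediate language. It is accepted from a set $S_0$ of states
that are all reached by some word $z$. Let $S(x)$ be the set of states reached
from $S_0$ by $x$, and let $B(y)$ be the set of states that accept $y$. Distinct
states of $S(x)\cap B(y)$ give distinct accepting runs on $zxy$. As $\T$ and $\A$
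are deterministic, these runs come from distinct words $v$. So
$|S(x)\cap B(y)|\le k$. A nonempty finite set has an odd number of nonempty
subsets. Hence, over $\F$,
\[
  I(xy)=\sum_{1\le|J|\le k}\mathbf{1}_{J\subseteq S(x)}\cdot
  \mathbf{1}_{J\subseteq B(y)},
\]
where $J$ ranges over sets of states. This writes the Hankel matrix of $I$ as a
sum of at most $(n|P|)^k$ matrices of rank at most one. \qed
\end{proof}

For fixed $k$, the promise is thus decided in polynomial time, and the pre-image
is computed in time polynomial in the input and output sizes, even if $\T$ is part
of the input. This case is also within reach of the methods of~\cite{SH85,KW21}
combined with Proposition~\ref{prop:wa}. The next result makes no assumption on
ambiguity.

\subsection{Fixed relations}

Call a class $\C$ of regular languages over $\Sigma$ \emph{stable} if $L\in\C$
implies that $L^b$, $bL$ and $L\cap\Gamma\Sigma^*$ belong to $\C$, for all
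$b\in\Sigma$ and $\Gamma\subseteq\Sigma$. The regular languages are stable, and so
are the languages whose words all have the same length. The weakly acyclic
languages are stable too. Indeed, a residual only moves the initial state, and each
of the other two operations adds to the DFA a new initial state without incoming
transitions, and a sink.

For a fixed-length regular relation $R$, let $s(n)$ and $\rho(n)$ be the largest
values of $\stc(\Pre_R(L))$ and $\rk(\Pre_R(L))$, respectively, over all $L\in\C$
with $\stc(L)\le n$. We take both to be at least $1$. Both functions are
nondecreasing, and $\rho(n)\le s(n)$.

\begin{lemma}\label{lem:embed}
Let $\C$ be stable, let $\T$ be a deterministic transducer for $R$ with states $P$,
and let $\A$ be a DFA with $n$ states such that $L(\A)\in\C$. Then
$r(\T,\A)\le\rho(n+|P|+1)$.
\end{lemma}

\begin{proof}
We show that every intermediate language is a residual of $\Pre_R(L'')$ for some
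$L''\in\C$ with $\stc(L'')\le n+|P|+1$.

Let $(p,q)$ be a state of the product. Choose words $x,y$ with $|x|=|y|<|P|$ such
that $(x,y)$ leads from $p_0$ to $p$ in $\T$. Since $\T$ is deterministic,
$(xu,yv)\in R$ iff $(u,v)\in L(p)$. Hence, for every language $L'$,
\begin{equation}\label{eq:embed}
  \Pre_R(yL')^x=\Pre_{L(p)}(L').
\end{equation}
For $L'=L(q)$, the right-hand side is $L(p,q)$. For $L'=L(q)\cap\Gamma\Sigma^*$,
its residual by a letter $a$ is
\[
  \bigcup_{b\in\Gamma}\ \bigcup_{p'\in\delta(p,(a,b))}L(p',q\cdot b).
\]
Each letter $b$ contributes at most one successor. So, as $\Gamma$ ranges over the
initial segments of $\Sigma$, these are all the partial unions for $(p,q)$ and $a$.

Let $L''=yL'$. The language $L(q)$ is a residual of $L(\A)$, so $L''\in\C$ by
stability. A DFA for $L''$ is obtained from $\A$ by adding a sink, a copy of $q$
that checks the first letter, and $|y|$ states that read $y$. So
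$\stc(L'')\le n+|P|+1$. \qed
\end{proof}

\begin{theorem}\label{thm:opt}
Fix a fixed-length regular relation $R$, a deterministic transducer $\T$ for it with
states $P$, and a stable class $\C$. Let $c=|P|+1$. Given a DFA with $n$ states for a
language $L\in\C$, the algorithm of Theorem~\ref{thm:main} decides whether
$\Pre_R(L)$ is weakly acyclic in time $O(n^2\rho(n+c)^7)$, and computes its minimal
DFA in time $O(n^2s(n+c)^7)$. Consequently, the following are equivalent:
\begin{enumerate}
\item[(a)] $s$ is bounded by a polynomial;
\item[(b)] some algorithm computes the minimal DFA for $\Pre_R(L)$ in polynomial time,
  for all $L\in\C$;
\item[(c)] the algorithm of Theorem~\ref{thm:main} does so.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:embed}, $r\le\rho(n+c)\le s(n+c)$. Also $m\le s(n)\le s(n+c)$. The
time bounds now follow from Theorem~\ref{thm:main}, and they show that (a)
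implies~(c). Trivially, (c) implies~(b). Finally, (b) implies~(a), because the output
must be written. \qed
\end{proof}

For languages whose words all have the same length, the equivalence of (a) and~(b)
already follows from~\eqref{eq:embed} and the OBDD recursion. The point of the theorem
is that it remains true in the presence of cycles. If only $\rho$ is polynomial, the
algorithm is still polynomial in the input and output sizes.

\subsection{A separation from the subset construction}

Let $\Sigma=\{0,1\}$, and let $R_\cap$ relate two words of equal length if they both
have a $1$ at some common position. It is accepted by a deterministic, weakly acyclic
transducer $\T_\cap$ with two states: $p_0$ loops until it reads $(1,1)$ and then moves
to an accepting sink $p_1$. Let $e_j=0^{j-1}10^{k-j}$ for $1\le j\le k$.

\begin{proposition}\label{prop:sep}
\begin{enumerate}
\item[(a)] For every weakly acyclic DFA $\A$ with $n$ states,
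  $r(\T_\cap,\A)\le(n+4)^2+1$.
\item[(b)] The language $L_k=\{e_je_j : 1\le j\le k\}$ has a WAD with $O(k^2)$ nodes, and
  $\Pre_{R_\cap}(L_k)$ has one with $O(k)$ nodes. Yet the subset automaton and the
  reverse subset automaton of the product both have at least $2^k$ states.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) By Lemma~\ref{lem:embed}, it suffices to show that $\rho(n)\le(n+1)^2+1$ for the class
of weakly acyclic languages. Let $L$ be accepted by a weakly acyclic DFA with at most $n$
states, and let $K=\Pre_{R_\cap}(L)$. Let $D_i$ be the set of states reached by a word of
length $i$, and let $E_i$ be the set of states that accept a word of length $i$. A path of
length at least $n$ contains a self-loop, which can be deleted or repeated. So $D_i=D_n$ and
$E_i=E_n$ for all $i\ge n$.

Call a position $t$ of a word $u$ a \emph{hit} if $u_t=1$ and some $1$-transition leads from
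$D_{t-1}$ to $E_{|u|-t}$. Then $u\in K$ iff $u$ has a hit. Write
$\langle x\rangle=\min(|x|,n)$. Whether $xy$ has a hit within $x$ depends only on $x$ and
$\langle y\rangle$. Whether it has a hit within $y$ depends only on $\langle x\rangle$ and $y$.
So there are Boolean functions $g$ and $g'$ such that
\[
  1+K(xy)=g(x,\langle y\rangle)\,g'(\langle x\rangle,y)
  =\sum_{i,j=0}^{n}\bigl(\mathbf{1}_{\langle x\rangle=i}\,g(x,j)\bigr)
  \bigl(\mathbf{1}_{\langle y\rangle=j}\,g'(i,y)\bigr).
\]
Hence $\rk(K)\le(n+1)^2+1$.

(b) The language $L_k$ has $k$ words of length $2k$, and its pre-image is
$\{0,1\}^{2k}\setminus\{0^{2k}\}$. This gives the two sizes. Let $q_j$ be the node reached by
$e_j$. It accepts $\{e_j\}$, and no other word reaches it. For $x\in\{0,1\}^k$, the product
reaches $(p_1,q_j)$ on $x$ iff $x_j=1$. Likewise, the reachable state $(p_0,q_j)$ accepts $x$
iff $x_j=1$. So the $2^k$ words $x$ give distinct subsets in both directions. \qed
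\end{proof}

The general algorithm of~\cite{BCCCES} makes a call for every reachable subset. On $L_k$, its
promise holds and it makes at least $2^k$ calls, with or without memoization. Brzozowski's
algorithm also needs $2^k$ steps. Proposition~\ref{prop:valued} gives no polynomial bound, since
$1^{2k}$ is related to all $k$ words of $L_k$. Our algorithm is polynomial in $k$. Moreover, it
reports in polynomial time that $\Pre_{R_\cap}(0^*10^k)=\Sigma^*1\Sigma^k$ is not weakly acyclic,
although the minimal DFA of this language has $2^{k+1}$ states.

\subsection{The dependence on the rank}

The usual reduction from satisfiability to existential quantification of OBDDs shows that $r$ cannot
be dropped from Theorem~\ref{thm:main}. Over $\{0,1,\#\}$, let
\[
  R_\exists=\{(0^k\#x,\ v\#x) : k\ge0,\ v\in\{0,1\}^k,\ x\in\{0,1\}^*\}.
\]
It has a deterministic, weakly acyclic transducer with two states, to which $r$ refers below.

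\begin{proposition}\label{prop:lower}
Let $\theta\ge0$. Suppose that the minimal DFA for $\Pre_{R_\exists}(L)$ can be computed in time
$(n+m)^{O(1)}r^\theta$ whenever all words of $L$ have the same length, where $n$ and $m$ are the input
and output sizes. Then satisfiability of CNF formulas with $\ell$ variables and $k$ clauses is decidable
in time $2^{\theta\ell/2}(k+\ell)^{O(1)}$.
\end{proposition}

\begin{proof}
Let $L$ consist of the words $e_j\#x$ such that $x\in\{0,1\}^\ell$ falsifies the $j$th clause. A DFA for
$L$ with $O(k(k+\ell))$ states can be built in polynomial time. The pre-image $K$ is contained in
$0^k\#\{0,1\}^\ell$, with equality iff the formula is unsatisfiable. In that case $m=k+\ell+3$.

Every intermediate language is contained in a residual of $K$. So it has the form $Y$ or $0^j\#Y$, where
$j\le k$ and $Y\subseteq\{0,1\}^{\ell'}$ for some $\ell'\le\ell$. The nonzero part of the Hankel matrix of $Y$
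lies in blocks of size $2^i\times2^{\ell'-i}$, for $0\le i\le\ell'$. Thus $\rk(Y)\le(\ell+1)2^{\ell/2}$. The
prefix $0^j\#$ adds at most $k+1$ nonempty residuals. Hence $r\le k+1+(\ell+1)2^{\ell/2}$.

Run the assumed algorithm for the time it is allowed when $m=k+\ell+3$ and $r$ has this value. The formula is
unsatisfiable iff the algorithm stops in time and returns the minimal DFA for $0^k\#\{0,1\}^\ell$. \qed
\end{proof}

In particular, $\theta=0$ would give $\mathrm{P}=\mathrm{NP}$, and any $\theta<2$ would solve CNF satisfiability
exponentially faster than exhaustive search.

\section{Conclusion}\label{sec:conc}

The $\Pre$ operation on weakly acyclic diagrams needs no promise, and it extends to all regular languages at a cost
polynomial in the input size, the output size and the ranks of the subproblems. For each fixed length-preserving
regular relation, one algorithm achieves polynomial time whenever the size of the output permits it.

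Three questions remain. First, we do not know whether it is decidable, given a relation, that the function $s$ of
Theorem~\ref{thm:opt} is polynomial. Second, there is a gap between the exponent $7$ of Theorem~\ref{thm:main} and
the exponent $2$ suggested by Proposition~\ref{prop:lower}. Third, we have not implemented the algorithm, and it
would be useful to know how large $r$ is on verification benchmarks.

\begin{thebibliography}{99}

\bibitem{Ang87}
Angluin, D.: Learning regular sets from queries and counterexamples. Inf. Comput. 75(2) (1987)

\bibitem{BC26}
Baburin, I., Cotterell, R.: Towards a parametrized complexity of determinization. arXiv:2611.10911 (2026)

\bibitem{BBBKV00}
Beimel, A., Bergadano, F., Bshouty, N.H., Kushilevitz, E., Varricchio, S.: Learning functions represented as
multiplicity automata. J. ACM 47(3) (2000)

\bibitem{BV96}
Bergadano, F., Varricchio, S.: Learning behaviors of automata from multiplicity and equivalence queries. SIAM J.
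Comput. 25(6) (1996)

\bibitem{BR11}
Berstel, J., Reutenauer, C.: Noncommutative Rational Series with Applications. Cambridge University Press (2011)

\bibitem{BCCCES}
Blondin, M., Cadilhac, M., Cui, X.-Y., Czerner, P., Esparza, J., Schulz, J.: Weakly acyclic diagrams: A data
structure for infinite-state symbolic verification. arXiv:2411.17250 (2024)

\bibitem{Bry86}
Bryant, R.E.: Graph-based algorithms for Boolean function manipulation. IEEE Trans. Comput. 35(8) (1986)

\bibitem{Brz62}
Brzozowski, J.A.: Canonical regular expressions and minimal state graphs for definite events. In: Mathematical
Theory of Automata (1962)

\bibitem{BL80}
Brzozowski, J.A., Leiss, E.: On equations for regular languages, finite automata, and sequential networks. Theor.
Comput. Sci. 10 (1980)

\bibitem{BCLMD94}
Burch, J.R., Clarke, E.M., Long, D.E., McMillan, K.L., Dill, D.L.: Symbolic model checking for sequential circuit
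verification. IEEE Trans. Comput.-Aided Des. 13(4) (1994)

\bibitem{CCP20}
Cadilhac, M., Carton, O., Paperman, C.: Continuity of functional transducers: A profinite study of rational
functions. Log. Methods Comput. Sci. 16(1) (2020)

\bibitem{KSS25}
Khodier, M., Schaeffer, L., Shallit, J.: Self-verifying predicates in B\"uchi arithmetic. arXiv:2507.19717 (2025)

\bibitem{KW21}
Kiefer, S., Widdershoven, C.: Image-binary automata. arXiv:2109.01049 (2021)

\bibitem{NF26}
Nicol, J., Frohme, M.: Deconstructing subset construction: Reducing while determinizing. In: TACAS (2026),
arXiv:2505.10319

\bibitem{SH85}
Stearns, R.E., Hunt III, H.B.: On the equivalence and containment problems for unambiguous regular expressions,
regular grammars and finite automata. SIAM J. Comput. 14(3) (1985)

\bibitem{Tze92}
Tzeng, W.-G.: A polynomial-time algorithm for the equivalence of probabilistic automata. SIAM J. Comput. 21(2)
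(1992)

\bibitem{VSVA05}
Vardhan, A., Sen, K., Viswanathan, M., Agha, G.: Using language inference to verify omega-regular properties. In:
TACAS (2005)

\bibitem{VG09}
Vuillemin, J., Gama, N.: Compact normal form for regular languages as xor automata. In: CIAA (2009)

\end{thebibliography}

\appendix

\section{Missing proof of Section~\ref{sec:rank}}

\begin{proof}[of Lemma~\ref{lem:lin}]
(a) For the sum, concatenate the vectors and use block-diagonal matrices. For the product, use Kronecker products
of the vectors and of the matrices. For the residual, replace $\alpha$ by $\alpha M_a$.

(b) If $\alpha=0$, no word is accepted. Otherwise, keep the word $\ew$. For each kept word $w$ and each letter $a$,
keep $wa$ if $\alpha M_{wa}$ is linearly independent of the vectors of the words kept so far. At most $d$ words are
kept. They form a prefix-closed set, so they have length less than $d$. The span of their vectors contains $\alpha$
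and is closed under every $M_a$, so it contains every $\alpha M_u$. Hence, if some word is accepted, then some kept
word is. There are at most $|\Sigma|d$ candidates, and each costs $O(d^2)$ if the kept vectors are maintained in
echelon form.

(c) For any linear automaton of dimension $d$ for $L$, the image of the linear map $\gamma\mapsto[\gamma]$ contains
each residual $L^u=[\alpha M_u]$. So it contains $V(L)$, and $d\ge\rk(L)$. If $d=\rk(L)$, the map is a bijection onto
$V(L)$, by counting dimensions. Such an automaton exists: fix a basis of $V(L)$, let $\alpha$ be the coordinates of
$L$, let $M_a$ represent $f\mapsto f^a$, and let $\beta$ represent $f\mapsto f(\ew)$. \qed
\end{proof}

\section{Missing proof of Section~\ref{sec:poly}}

\begin{proposition}
If $R$ and $L$ are pre-compatible, then for each word $u$, at most one word $v\in L$ satisfies $(u,v)\in R$.
\end{proposition}

\begin{proof}
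We use induction on $|u|$. For $u=\ew$, only $v=\ew$ is possible. Let $u=au'$, and suppose that $bv'\in L$ and
$(au',bv')\in R$. Then $R^{(a,b)}$ and $L^b$ are nonempty, so $b$ is determined by $a$. These two residuals are
pre-compatible, $(u',v')\in R^{(a,b)}$ and $v'\in L^b$. By induction, $v'$ is determined by $u'$. \qed
\end{proof}

\end{document}
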